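# The Last Iterate of Adam and SGD on Nonconvex Losses: Sharp Rates and a Polynomial Gain from Cooldown

Claude

*Autonomous unpublished manuscript*

## Abstract

A training run returns its last iterate, often after a constant learning rate and a short cooldown. Nonconvex complexity bounds for Adam and stochastic gradient descent (SGD) concern a different output: an average, or an iterate selected from the trajectory.

We prove that the last iterate itself is approximately second-order stationary when the sample gradients are smooth and their covariance is nondegenerate. The noise may be discrete, anisotropic and state-dependent. With a constant learning rate, the squared gradient norm is $\tilde O(T^{-5/14})$, and it is $\tilde O(T^{-3/8})$ for bounded losses. A cooldown of at most $T^{2/5}$ steps improves the latter to $\tilde O(T^{-2/5})$. These bounds hold for SGD, for SGD with momentum, and for Adam with $\beta_{2,t}=1-t^{-\gamma}$, $\gamma\ge3/2$. For SGD, each exponent is optimal for its family of schedules. Hence a cooldown beats every constant learning rate by a power of $T$.

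## 1 Introduction

Jin, Li, Yu and Wang (2024) showed that Adam has the basic guarantees of SGD under smoothness and the ABC inequality. Their results are of two kinds. The squared gradient norm averaged over $T$ steps is $\tilde O(T^{-1/2})$, and, with faster decay of the step size, the gradient at the last iterate tends to zero. This leaves open how good the returned point $w_T$ is after a given number of steps, and which schedule makes it best.

Some further hypothesis is needed. If the noise may degenerate, a loss can be designed whose steep part is reached exactly at step $T$ (Drori and Shamir, 2020). The loss then acts as a clock.

We assume that the noise reaches every direction, and we determine how accurate such a clock can be. We use no convexity, Polyak–Łojasiewicz (PL) inequality or strict saddle property. The best clocks turn out to be powered by the gradient noise itself, which explains the exponents in Table 1. To our knowledge, neither the second-order guarantee for the last iterate nor the polynomial gain from a cooldown was known.

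**Table 1.** Bounds on the squared gradient norm. The assumptions differ between rows. Our lower bounds are for plain SGD.

| Reference | Output | Bound | Second order |
|---|---|---|---|
| Jin et al. (2024) | average over steps | $\tilde O(T^{-1/2})$ | no |
| Jin et al. (2024), He et al. (2023) | last iterate | $o(1)$ | no |
| Fang et al. (2019) | adaptively chosen average | $\tilde O(T^{-4/7})$ | yes |
| Drori and Shamir (2020) | last iterate, noise may degenerate | $\Omega(1)$ | |
| **This work** | last iterate, constant rate | $\tilde\Theta(T^{-5/14})$ | yes |
| **This work**, bounded loss | last iterate, constant rate | $\tilde\Theta(T^{-3/8})$ | yes |
| **This work**, bounded loss | last iterate, short cooldown | $\tilde\Theta(T^{-2/5})$ | yes |

### 1.1 Related Works

**Convergence of Adam:** He et al. (2023) prove asymptotic last-iterate convergence for bounded stochastic gradients, and a rate under the PL inequality. Jin, Liang and Zou (2026) and Jin, Cheng et al. (2026) improve the confidence dependence and weaken smoothness. Their bounds concern averages over the trajectory.

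**Second-Order Stationarity:** Fang et al. (2019) and C. Jin et al. (2021) show that noisy SGD finds approximate second-order stationary points somewhere along its path. Neither controls a prescribed iterate. Our escape estimate adapts their comparison of two trajectories, and the length scale $\eta^{1/3}$ is implicit in Fang et al.

**Cooldown:** Constant-then-decay schedules are widely used (Hu et al., 2024). For convex Lipschitz losses, the cooldown removes a logarithmic factor from the last-iterate bound (Schaipp et al., 2025).

**Couplings and Noisy Clocks:** Steering one process towards another at a cost in relative entropy is the method of Arnaudon et al. (2006) and Hairer et al. (2011). The principle that a precise clock must dissipate energy comes from Barato and Seifert (2015). Transport driven by two temperatures is Feynman's ratchet; see Magnasco and Stolovitzky (1998). We borrow these ideas and prove the estimates we need.

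## 2 Preliminaries

### 2.1 Adam

Let $z_1,z_2,\dots$ be independent samples from a law $\mathcal D$, and let $g_t=g(w_t,z_t)\in\mathbb R^d$. Starting from $m_0=0$ and $v_0=v\mathbf 1$, Adam (Kingma and Ba, 2015) without bias correction performs

$$
\begin{aligned}
v_t&=\beta_{2,t}v_{t-1}+(1-\beta_{2,t})g_t^{\circ2},& m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\\
P_t&=\operatorname{diag}\big(1/(\sqrt{v_t}+\mu)\big),& w_{t+1}&=w_t-\eta_tP_tm_t .
\end{aligned}
$$

We measure second-order stationarity by

$$\mathcal S(w)=\|\nabla f(w)\|^2+\nu(w)^4,\qquad \nu(w)=\max\{0,-\lambda_{\min}(\nabla^2f(w))\}.$$

Thus $\mathcal S(w)\le\epsilon^2$ implies $\|\nabla f(w)\|\le\epsilon$ and $\nabla^2f(w)\succeq-\sqrt\epsilon\,I$.

### 2.2 Assumptions

Fix $K\ge2$.

**Assumption 1 (Initial Gap).** $f^*=\inf f$ is finite and $f(w_1)-f^*\le K$.

**Assumption 2 (Smooth Samples).** $\mathbb E g(w,z)=\nabla f(w)$. For every $z$, the map $g(\cdot,z)$ and its Jacobian $\partial g(\cdot,z)$ are bounded by $K$, and the Jacobian is $K$-Lipschitz.

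**Assumption 3 (Nondegenerate Noise).** $\Sigma(w):=\operatorname{Cov}g(w,z)\succeq I/K$.

Some statements also use the following.

**Assumption 4 (Bounded Loss).** $\sup f-f^*\le K$.

### 2.3 Comparison with Prior Assumptions

These hypotheses are stronger than those of Jin et al. (2024). Theirs allow exact gradients, for which no uniform last-iterate rate exists. Indeed, for $f=\cos$, the map $w_1\mapsto w_T$ is continuous and fixes $0$ and $\pi$, so some start gives $w_T=\pi/2$.

Assumption 3 requires no density, so minibatch sampling from a finite data set is allowed. Assumptions 2 and 3 imply $d\le K^3$. Remark 3.4 covers losses with unbounded gradients.

### 2.4 Hyperparameter Settings

Let $0\le\beta_1\le1-1/K$, $v\in[1/K,K]$ and $\mu\in[0,K]$. We allow two second-moment schedules:

- $\beta_{2,1}\in[1/K,1]$ and $\beta_{2,t}=1-t^{-\gamma}$ for $t\ge2$, with $\gamma\in[3/2,K]$. This is the form used by Jin et al. (2024).
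- $\beta_{2,t}\equiv1$. With $v=1$ and $\mu=0$, this is SGD with momentum, and it is *plain SGD* if $\beta_1=0$.

The learning rate is $\eta_t=\eta$ for $t\le T$. A cooldown may follow.

Throughout, $C$ is an absolute constant and $c=(K\ln T)^C$. Both may increase from line to line.

## 3 Theoretical Results

Put $\mathcal E=1+T\eta^{7/3}$. Let $\Delta=1$ under Assumption 4, and $\Delta=\mathcal E$ otherwise.

### 3.1 Constant Learning Rate

**Theorem 3.1.** Let Assumptions 1–3 hold, and let $s\in(0,1)$. If $T\eta^2\ge4$ and $c\,\eta\mathcal E\le s^2$, then with probability at least $1-s$,

$$\mathcal S(w_T)\le\frac{c}{s^2}\Big(\eta+\frac{\Delta\sqrt{\mathcal E}}{T\eta^{3/2}}\Big).$$

The choice $\eta=T^{-3/7}$ gives $\tilde O(T^{-5/14})$. Under Assumption 4, the choice $\eta=T^{-3/8}$ gives $\tilde O(T^{-3/8})$.

### 3.2 Cooldown

**Theorem 3.2.** There are absolute constants $C_1,C_2,C_3$ with the following property. Let Assumptions 1–4 hold, let $s\in(0,1)$ and $\Lambda=K\ln T/s$, and suppose $T\ge\max\{3,\Lambda^{C_3}\}$. Set

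$$\eta=\Lambda^{-C_1}T^{-3/10},\qquad q=\Lambda^{C_2}T^{-2/5},\qquad \eta_{T+k}=\eta(1-q)^k,\qquad N=\lceil q^{-1}\ln T\rceil .$$

Then $N\le T^{2/5}$, and with probability at least $1-s$,

$$\mathcal S(w_{T+N})\le\Lambda^{C_3}T^{-2/5}.$$

### 3.3 Lower Bounds

**Theorem 3.3.** There are absolute constants $c_0,K_0,T_0>0$ with the following property. Run plain SGD with $T\ge T_0$ and any $\eta\in(0,c_0]$. For each item below, there is a problem with $d\le2$ and additive noise on which the inequality holds with probability at least $1/12$.

- **(a)** Assumptions 1–3 hold with $K=K_0$, and $\|\nabla f(w_T)\|^2\ge c_0T^{-5/14}$.
- **(b)** Assumptions 1–4 hold with $K=K_0$, and $\|\nabla f(w_T)\|^2\ge c_0T^{-3/8}$.
- **(c)** Fix any $N\le T^{2/5}$ further deterministic learning rates in $[0,\eta]$. Assumptions 1–4 hold with $K=K_0\ln^4T$, and $\|\nabla f(w_{T+N})\|^2\ge c_0T^{-2/5}\ln^{-4}T$.

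For bounded losses, the last-iterate complexity of SGD is therefore $\tilde\Theta(\epsilon^{-16/3})$ with a tuned constant rate, and $\tilde\Theta(\epsilon^{-5})$ with a short cooldown.

**Remark 3.4 (Unbounded Gradients).** Suppose Assumption 1 holds, Assumptions 2 and 3 hold only on $\{f<f^*+K+3\}$, and $\|\nabla f\|\ge1/K$ on $\{K\le f-f^*\le K+1\}$. Then the upper bounds for bounded losses remain valid (Appendix B.6). An almost sure ABC inequality, together with smoothness, supplies the required bound on $g$ in that sublevel set.

## 4 Framework for Analyzing the Last Iterate

In this section and Appendix B, we assume $T\eta^2\ge4$ and $\eta\le1/c$, with $c$ sufficiently large. Write

$$\kappa=\eta^{1/3},\qquad t_0=\lceil\eta^{-2}\rceil\le T/2 .$$

A fixed positive power of $\kappa$ then absorbs any factor $c$ that arises.

We write $\mathbb E_t$ for conditioning on everything before step $t$. "With high probability" (w.h.p.) means outside an event of probability $O(T^{-100})$. The variables we integrate are at most $cT^{10}$, so such events make negligible contributions to expectations.

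### 4.1 Handling the Momentum and the Preconditioner

Following Liu et al. (2020) and Jin et al. (2024), define

$$u_t=w_t-\tfrac{\beta_1}{1-\beta_1}\eta_{t-1}P_{t-1}m_{t-1}.$$

**Property 4.1.** For $t\le T$,

$$\mathbb E_tf(u_{t+1})\le f(u_t)-\tfrac{\eta}{c}\|\nabla f(u_t)\|^2+c\eta^2+c\eta t^{-3/2}.\tag{1}$$

Given the first $t_0-1$ samples, there is a linear change of variables, distorting lengths by at most $c$, after which, for $t\ge t_0$,

$$u_{t+1}=u_t-\eta_t\big(\nabla f(u_t)+\zeta_t+b_t\big),\qquad \|P_{t-1}-I\|+\|w_t-u_t\|+\|b_t\|\le c\eta .\tag{2}$$

Here $\zeta_t=g(u_t,z_t)-\nabla f(u_t)$. Equation (2) also holds during the cooldown of Theorem 3.2. For $t\le T$,

$$b_t=(P_{t-1}-I)g(w_t,z_t)+g(w_t,z_t)-g(u_t,z_t)+O(c\eta^3).\tag{3}$$

We use these coordinates from now on. The assumptions persist with $c$ in place of $K$.

### 4.2 Establishing a Refined Descent Inequality

Inequality (1) loses $\eta^2$ per step. Most of this loss is harmless oscillation in directions of large curvature, and we subtract it. Set

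$$\lambda_t=\kappa+2\nu(u_t),\qquad B_t=\nabla^2f(u_t)+\lambda_tI\succeq\max\{\kappa,\lambda_t/2\}I .$$

Starting from $y_{t_0}=0$, define

$$y_{t+1}=(I-\eta B_t)y_t-\eta\zeta_t,\qquad x_t=u_t-y_t,\qquad p_t=\nabla f(u_t)-B_ty_t .$$

Then $x_{t+1}=x_t-\eta(p_t+b_t)$, so the noise $\zeta_t$ has been removed.

**Lemma 4.2 (Refined Descent).** W.h.p., $\|y_t\|\le c\kappa$ for $t_0\le t\le T+1$. Moreover,

$$\sum_{t=t_0}^T\mathbb E\big(\|p_t\|^2+\lambda_t^4\big)\le c\,\mathcal E/\eta .\tag{4}$$

For $t_0\le a\le T$, we have $\mathbb Ef(u_a)-f^*\le c\Delta$ and

$$\sum_{t=a}^T\mathbb E\big(\|p_t\|^2+\lambda_t^4\big)\le c\big(\Delta/\eta+(T-a)\kappa^4\big).\tag{5}$$

### 4.3 From a Window of Iterates to the Last One

The next lemma is the core of the paper. It says that the last iterate cannot be much worse than a typical recent one.

**Lemma 4.3 (Harnack Inequality in Time).** For $\theta\in[\eta,\sqrt\eta]$ and every closed set $S$, in the original coordinates,

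$$\mathbb P(w_T\in S)\le\frac4{\theta T}\sum_{0\le j\le2\theta T}\mathbb P\big(\operatorname{dist}(w_{T-j},S)\le\sqrt\eta\big)+c\,\theta\sqrt{\mathcal E/\eta}.$$

The proof lets one copy of the algorithm pause at random. It tilts the sampling law of a second copy, which never pauses, so that the second follows the first. Two facts make the tilt cheap:

1. Its strength is only $\lambda_t$, which is usually of order $\kappa$.
2. The pauses are hidden from an observer of the second copy. The entropy cost therefore involves only the conditional mean of the tracking error, which is far smaller than the error itself.

### 4.4 Deriving the Rates

Define the $1$-Lipschitz function

$$\ell(w)=\inf_x\big\{\|w-x\|+\|\nabla f(x)\|^{1/2}+\nu(x)\big\}.$$

Lemmas 4.2 and 4.3 bound $\ell(w_T)^4$ with a noise floor of $\eta^{4/3}$, whereas the floor for $\|\nabla f(w_T)\|^2$ is $\eta$. A cooldown damps the oscillation that accounts for the difference. It is too short for the iterate to drift away.

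## 5 Conclusion

Under smooth, nondegenerate noise, the last iterate is approximately second-order stationary at a polynomial rate, and a short cooldown improves the exponent.

Our upper bounds for Adam require $\gamma\ge3/2$, so that the preconditioner settles. Our lower bounds concern plain SGD. The case of slower second-moment schedules remains open, as does the optimality of $2/5$ among all learning-rate schedules.

## Appendix A. A Lemma in Probability Theory

**Lemma A.1.** Consider at most $3T$ steps of $X_{t+1}=M_tX_t+\xi_t$, started at $0$. Suppose $\mathbb E_t\xi_t=0$ and $\|M_t\|\le1-\alpha_t$, where $M_t$ and $\alpha_t>0$ are known before step $t$.

1. If $\|\xi_t\|\le R$ and $\mathbb E_t\|\xi_t\|^2\le\alpha_tR^2$, then $\max_t\|X_t\|\le CR\ln T$ w.h.p.
2. If $\alpha_t\ge\alpha$, then $\sum_t\mathbb E\|X_t\|^4\le C\alpha^{-2}\sum_t\mathbb E\|\xi_t\|^4$.

*Proof.* Let $k=\lceil110\ln T\rceil$ and $Y=M_tX_t$. If $\|Y\|\ge2kR$, Taylor's formula gives

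$$\mathbb E_t\|Y+\xi_t\|^k\le\|Y\|^k+k^2\|Y\|^{k-2}\alpha_tR^2\le(1+\alpha_t/4)\|Y\|^k\le\|X_t\|^k .$$

Otherwise $\|X_{t+1}\|\le3kR$. Hence $\mathbb E\|X_t\|^k\le3T(3kR)^k$. Markov's inequality at level $3ekR$ and a union bound prove part 1.

For part 2, use $\|Y+\xi\|^4\le\|Y\|^4+4\|Y\|^2\langle Y,\xi\rangle+8\|Y\|^2\|\xi\|^2+3\|\xi\|^4$. With Young's inequality, it gives

$$\mathbb E\|X_{t+1}\|^4\le(1-\alpha/2)\mathbb E\|X_t\|^4+C\alpha^{-1}\mathbb E\|\xi_t\|^4 .$$

Now sum over $t$. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Property 4.1

Since $\prod_t\beta_{2,t}\ge1/c$, every coordinate of $v_t$ lies in $[1/c,K^2]$. Thus $I/c\preceq P_t\preceq cI$, the matrix $P_t$ is a $c$-Lipschitz function of $v_t$, and $\|P_t-P_{t-1}\|\le ct^{-3/2}$. Also $\|m_t\|\le K$, so $\|w_t-u_t\|\le c\eta$. With $\eta_0=\eta$, direct substitution gives

$$u_{t+1}=u_t-\eta_{t-1}P_{t-1}g_t+\tfrac1{1-\beta_1}(\eta_{t-1}P_{t-1}-\eta_tP_t)m_t .$$

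Smoothness now gives (1).

Let $P=P_{t_0-1}$. Replace $w$ by $P^{-1/2}w$, replace $g,m$ by $P^{1/2}g,P^{1/2}m$, and replace $P_t$ by $P^{-1}P_t$. Then (2) and (3) follow from $t_0^{-3/2}\le\eta^3$ and $\sum_{t\ge t_0}t^{-3/2}\le3\eta$. During the cooldown we also use $\eta_{t-1}/\eta_t=1+O(q)$ and $q\le\eta$. ∎

### B.2 Proof of Lemma 4.2

**Descent.** Lemma A.1 with $\alpha_t=\eta\kappa$ and $R=c\kappa$ bounds $y_t$. On that event,

$$\nabla f(x_t)=p_t+\lambda_ty_t+O(c\kappa^2)=p_t+O(c\kappa\lambda_t).\tag{6}$$

By smoothness and Young's inequality,

$$f(x_{t+1})\le f(x_t)-\tfrac\eta4\|p_t\|^2+c\eta\kappa^2\lambda_t^2 .\tag{7}$$

**Escape from negative curvature.** Condition on the past at a time $t$ with $\nu:=\nu(u_t)\ge\kappa$. Let $n=\lceil4\ln T/(\eta\nu)\rceil$, and suppose $t+n\le T+1$. We claim that, for a suitable radius $r=\nu/c$, the run leaves the ball of radius $r$ about $u_t$ within $n$ steps with probability at least $1/c$.

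Put $A=\nabla^2f(u_t)$, $G=1+\eta\nu=\|I-\eta A\|$, and $\omega=\sqrt{\eta/\nu}\le\kappa$. Take two independent continuations, with difference $d_k$ after $k$ steps. While both are in the ball,

$$d_{k+1}=(I-\eta A)d_k-\eta(\zeta_{t+k}-\zeta'_{t+k})+O\big(c\eta(r\|d_k\|+\eta)\big).$$

Define

$$W_k=-\eta G^{-k}\sum_{j<k}(I-\eta A)^{k-1-j}(\zeta_{t+j}-\zeta'_{t+j}).$$

Azuma's inequality gives $\max_{k\le n}\|W_k\|\le c\omega$ w.h.p.

Let $e$ be a unit eigenvector with $Ae=-\nu e$. By Assumption 3, $\langle e,W_n\rangle$ has second moment at least $\omega^2/c$. Its fourth moment is at most $c\omega^4$. By the Paley–Zygmund inequality, $\|W_n\|\ge\omega/c_1$ with probability at least $1/c$, for some $c_1=(K\ln T)^C$.

Suppose both events occur and neither continuation leaves the ball. Then

$$\|G^{-k}d_k-W_k\|\le c\eta nr\max_{j<k}\|G^{-j}d_j\|+c\omega^2 .$$

For $r/\nu$ small enough, induction bounds the right side by $\omega/(2c_1)$. Since $G^n\ge T^2$, we obtain $\|d_n\|\ge T^2\omega/(2c_1)>2r$, a contradiction. The two continuations have the same law, so the claim follows.

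**Closing the estimate.** Suppose now that $\nu\ge c_2\kappa$, with $c_2=(K\ln T)^C$ large. An exit, together with the bound on $y$, forces $\eta\sum_{j<n}\|p_{t+j}\|\ge r/2$. By Cauchy–Schwarz,

$$\nu^4\le\frac cn\sum_{j<n}\|p_{t+j}\|^2\le c\sum_{j=0}^{T-t}\frac{\|p_{t+j}\|^2}{j+1}.$$

An exit has conditional probability at least $1/c$, so the same bound holds in expectation with a larger $c$.

At times with $t+n>T+1$, we have $\nu\le\min\{c,c/(\eta(T+1-t))\}$. The fourth powers of these bounds sum to at most $c/\eta$. Summing over $t$ therefore gives

$$\sum_{t=a}^T\mathbb E\lambda_t^4\le c\Big(\sum_{t=a}^T\mathbb E\|p_t\|^2+(T-a)\kappa^4+1/\eta\Big).$$

Insert the summed form of (7), and absorb $c\kappa^2\lambda_t^2\le\frac12\lambda_t^4+c^2\kappa^4$. This proves (5) with $1+\mathbb Ef(x_a)-f^*$ in place of $\Delta$.

By (1), $\mathbb Ef(x_{t_0})-f^*\le c$, which gives (4). Then (7) gives $\mathbb Ef(x_a)-f^*\le c\mathcal E$ for all $a$. Under Assumption 4 this quantity is at most $K$. Finally, $f(u_a)\le f(x_a)+c\|y_a\|$. ∎

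### B.3 Proof of Lemma 4.3

Note that $\kappa^3\le\theta\le\kappa^{3/2}$. Fix a pause rate $\vartheta\in[0,\theta]$, and put

$$M_t=I-(1-\vartheta)\eta B_t,\qquad \|M_t\|\le1-\eta\lambda_t/3\le1-\kappa^4/3 .$$

Let $\mathcal G_t=\sigma(z_1,\dots,z_{t-1})$.

**Step 1: an observable stopping time.** Let $\tilde y_{t_0}=0$ and $\tilde y_{t+1}=M_t\tilde y_t-\eta B_ty_t$. The pair $(\tilde y_t,y_t)$ evolves by the matrix $I-\eta\,U\otimes B_t$, plus the noise $(0,-\eta\zeta_t)$, where

$$U=\begin{pmatrix}1-\vartheta&1\\0&1\end{pmatrix}.$$

Since $U+U^\top\succeq\frac23I$ and $\|U\|\le2$, this matrix has norm at most $1-\eta\kappa/4$. By Lemma A.1, $\|y_t\|+\|\tilde y_t\|\le c\kappa$ w.h.p.

Set $H=\theta^{-1}\sqrt{\mathcal E/\eta}$. Let $\sigma$ be the first $t\ge t_0$ at which either this bound fails or $\sum_{k=t_0}^t(\|p_k\|^2+\lambda_k^4)>H$. Then $\{\sigma>t\}\in\mathcal G_t$, and (4) gives

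$$\mathbb P(\sigma\le T)\le c\theta^2H.\tag{8}$$

Before $\sigma$ we have $\|p_t\|\le c$.

**Step 2: the coupling.** We build two runs under a law $\mathbb Q$. They share their first $t_0-1$ samples, which are drawn from $\mathcal D$. Unprimed symbols refer to the *steered* run, and primed symbols to the *shadow* run. Both are indexed by rounds. Let $D_t=u_t-u_t'$. In Steps 2–5, expectations are under $\mathbb Q$.

Choose

$$\bar Z=c_*\kappa\sqrt\theta,\qquad \varrho=\theta/\kappa,\qquad n_0=\lceil\kappa^{-4}\rceil ,$$

where $c_*=(K\ln T)^C$ will be fixed in Step 4. Until then, $c$ does not depend on $c_*$. Because $\kappa$ is small,

$$c\bar Z\le\kappa,\qquad c(\theta+\bar Z)\le\varrho\le\sqrt\kappa,\qquad \eta(\theta+\lambda_t\bar Z)\le2\kappa^2\theta\lambda_t .\tag{9}$$

In round $t\ge t_0$, with the stopping time $\tau$ defined below, set

$$h_t=\mathbf 1_{t<\sigma}\big((1-\vartheta)\lambda_tD_t\mathbf 1_{t<\tau}-\vartheta p_t\big),\qquad \phi_t(z)=\big\langle h_t,\Sigma(u_t)^{-1}(g(u_t,z)-\nabla f(u_t))\big\rangle .$$

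Then do the following.

1. Draw $z_t$ from $(1+\phi_t)\mathcal D$, and update the steered run. This gives $\mathbb E_tg(u_t,z_t)=\nabla f(u_t)+h_t$.
2. Put $z_t'=z_t$ with probability $\min\{1,1/(1+\phi_t(z_t))\}$. Otherwise draw $z_t'$ from the law proportional to $\max\{-\phi_t,0\}\mathcal D$. Given the past, $z'_t$ then has law $\mathcal D$.
3. Draw an independent $\chi_t\in\{0,1\}$ with $\mathbb Q(\chi_t=0)=\vartheta$. If $\chi_t=1$, the shadow takes its next step using $z'_t$. Otherwise its whole state, including its step counter, is unchanged.

Let $\iota_t$ indicate that $\chi_t=0$ or $z'_t\ne z_t$. Starting from $Z_{t_0}=0$, define

$$\xi_t=\mathbf 1_{t<\sigma\wedge\tau}(D_{t+1}-\mathbb E_tD_{t+1}),\qquad Z_{t+1}=M_tZ_t+\xi_t .$$

Let $\tau$ be the first $t$ at which either $\|Z_t\|>\bar Z$, or the sum of $\iota_k$ over the preceding $n_0$ rounds exceeds $\varrho n_0$.

Step 3 shows by induction that $\|D_t\|\le2\bar Z$ for $t<\sigma\wedge\tau$. This gives $|\phi_t|\le c(\theta+\lambda_t\bar Z)\le1/2$, so each round is well defined. It also gives

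$$\mathbb Q(\iota_t=1\mid\text{past},z_t)\le c(\theta+\lambda_t\bar Z)\le\varrho/10 .\tag{10}$$

**Step 3: the drift of the tracking error.** Let $t<\sigma\wedge\tau$, and assume $\|D_k\|\le2\bar Z$ for $k<t$. For these $k$ we have $\|w_k-w_k'\|\le\varrho$, and the two step counters differ by at most $\varrho k$. The moment recursions give

$$\|m_k-m_k'\|\le\beta_1\|m_{k-1}-m'_{k-1}\|+c(\iota_k+\varrho),\tag{11}$$

$$\|v_k-v_k'\|\le c\sum_{j=t_0}^kj^{-3/2}(\iota_j+\varrho)\le c\eta\varrho .$$

The last inequality follows by summing over blocks of $n_0$ rounds.

If $\iota_k=0$, then (3) and the Lipschitz bound on $\partial g$ give $\|b_k-b_k'\|\le c\eta(\varrho+\|m_{k-1}-m'_{k-1}\|)$. If $\iota_k=1$, then $\|b_k-\chi_kb'_k\|\le c\eta$, and this case has probability at most $\varrho$. Now

$$D_{k+1}-D_k=-\eta\big(g(u_k,z_k)+b_k\big)+\eta\chi_k\big(g(u'_k,z'_k)+b'_k\big).\tag{12}$$

Take conditional expectations, expand $\nabla f(u'_k)$ about $u_k$, and use $\nabla f(u_k)=p_k+B_ky_k$. The choice of $h_k$ yields

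$$\mathbb E_kD_{k+1}=M_kD_k-\eta\vartheta B_ky_k+e_k,\qquad \|e_k\|\le c\eta\bar Z^2+c\eta^2\big(\varrho+\|m_{k-1}-m'_{k-1}\|\big).\tag{13}$$

Hence $R_k=D_k-Z_k-\vartheta\tilde y_k$ satisfies $R_{k+1}=M_kR_k+e_k$. By (11) and the block bound on $\iota$,

$$\sum_{k<t}(1-\kappa^4/3)^{t-1-k}\|m_{k-1}-m'_{k-1}\|\le c\varrho\kappa^{-4}.$$

Therefore $\|R_t\|\le c\kappa^{-4}(\eta\bar Z^2+\eta^2\varrho)\le c\bar Z^2/\kappa$. Since $\vartheta\|\tilde y_t\|\le c\theta\kappa$, we conclude that

$$\|D_t-Z_t\|\le c\bar Z^2/\kappa\le\bar Z .\tag{14}$$

This closes the induction.

**Step 4: tracking succeeds.** Before $\sigma\wedge\tau$, the increment (12) has norm at most $c\eta$, and at most $c\eta\bar Z$ when $\iota_t=0$. By (9) and (10),

$$\mathbb E_t\|\xi_t\|^2\le c\eta^2(\theta+\lambda_t\bar Z)\le\eta\lambda_t\cdot c\kappa^2\theta .$$

Lemma A.1 with $\alpha_t=\eta\lambda_t/3$ gives $\max_t\|Z_t\|\le c\kappa\sqrt\theta$ w.h.p. Fix $c_*$ larger than this $c$.

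By (10) and the exponential moment bound, a given block has sum exceeding $\varrho n_0$ with probability at most $e^{-\varrho n_0/2}$. Since $\varrho n_0\ge\kappa^{-2}$,

$$\mathbb Q(\tau\le T)=O(T^{-100}).\tag{15}$$

From now on, $c$ may depend on $c_*$. After $\tau$, the process $Z$ only contracts, so $\|Z_t\|\le2\bar Z$ at all times.

**Step 5: the tilt is nearly invisible.** A hat on a variable with index $t$ denotes its conditional expectation given $\mathcal G_t$. Thus $z_t$ has conditional density $1+\hat\phi_t$. By Bayes' formula,

$$\mathbb E[Z_t\mid\mathcal G_{t+1}]-\hat Z_t=\frac{\mathbb E[Z_t(\phi_t(z)-\hat\phi_t(z))\mid\mathcal G_t]}{1+\hat\phi_t(z)}\bigg|_{z=z_t}.$$

The term $\vartheta p_t$ in $h_t$ is $\mathcal G_t$-measurable, so $\|h_t-\hat h_t\|\le4\lambda_t\bar Z$. Consequently,

$$\big\|\mathbb E[Z_t\mid\mathcal G_{t+1}]-\hat Z_t\big\|\le c\lambda_t\bar Z^2\le c\kappa^2\theta\lambda_t .\tag{16}$$

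For $t<\sigma\wedge\tau$, equations (10) and (12)–(14) give

$$\mathbb E[\xi_t\mid\text{past},z_t]=-\eta\big(\partial g(u_t,z_t)-\nabla^2f(u_t)\big)Z_t+O\big(c\eta(\theta+\lambda_t\bar Z)\big).\tag{17}$$

The matrix in (17) is $\mathcal G_{t+1}$-measurable.

Let $I_t=\hat Z_{t+1}-M_t\hat Z_t$. Then $\mathbb E[I_t\mid\mathcal G_t]=0$, and $I_t=0$ for $t\ge\sigma$. By (9), (16) and (17),

$$\|I_t\|\le c\,\mathbf 1_{t<\sigma}\big(\kappa^2\theta\lambda_t+\eta\|\hat Z_t\|+\mathbb Q(\tau\le t\mid\mathcal G_{t+1})\big).$$

Apply part 2 of Lemma A.1 in the filtration $\mathcal G$. With (15), it gives

$$\sum_t\mathbb E\|\hat Z_t\|^4\le c\theta^4H+c\kappa^4\sum_t\mathbb E\|\hat Z_t\|^4 .$$

Hence $\sum_t\mathbb E\|\hat Z_t\|^4\le c\theta^4H$. By (14),

$$\|\hat h_t\|\le\mathbf 1_{t<\sigma}\big(\lambda_t\|\hat Z_t\|+c\theta\kappa\lambda_t+\theta\|p_t\|+c\,\mathbb Q(\tau\le t\mid\mathcal G_t)\big).$$

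Let $\mathrm{KL}$ be the relative entropy of the law of the steered samples with respect to the i.i.d. law. The chain rule, the bound $\ln(1+x)\le x$, Cauchy–Schwarz and the definition of $\sigma$ give

$$\mathrm{KL}\le\sum_t\mathbb E\int\hat\phi_t^2\,d\mathcal D\le c\sum_t\mathbb E\|\hat h_t\|^2\le c\theta^2H .\tag{18}$$

**Step 6: averaging the pause rate.** Squared Hellinger distance is at most relative entropy. Hence $\mathbb P(E)\le2\mathbb Q(E)+2\mathrm{KL}$ for every $E\in\mathcal G_T$. Apply this to $E=\{w_T\in S,\ \sigma>T\}$.

When $\sigma\wedge\tau>T$, we have $\|w_T-w_T'\|\le c\kappa\sqrt\theta\le\sqrt\eta$ in the original coordinates. By (8), (15) and (18),

$$\mathbb P(w_T\in S)\le2\,\mathbb Q\big(\operatorname{dist}(w'_T,S)\le\sqrt\eta\big)+c\theta^2H .$$

The pairs $(z'_t,\chi_t)$ are i.i.d. with independent components. So $w'_T$ has the law of $w_{T-J}$ in an ordinary run, where $J\sim\mathrm{Bin}(n,\vartheta)$ is independent of that run and $n=T-t_0$.

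Now average over $\vartheta$ uniform on $[0,\theta]$. The event $J>2\theta T$ has probability at most $e^{-\theta T/3}$, which is negligible. Each value $j$ has probability at most

$$\frac1\theta\int_0^1\binom nj\vartheta^j(1-\vartheta)^{n-j}\,d\vartheta=\frac1{\theta(n+1)}\le\frac2{\theta T}.$$

Since $\theta^2H=\theta\sqrt{\mathcal E/\eta}$, the lemma follows. ∎

### B.4 Proof of Theorem 3.1

Take $\theta=s\sqrt{\eta/\mathcal E}/c$, so that the last term in Lemma 4.3 is at most $s/4$. The hypothesis ensures $\theta\ge\eta$. Write $R=\Delta\sqrt{\mathcal E}/(T\eta^{3/2})$.

Taking $x=x_t$ in the definition of $\ell$ and using (6) gives $\ell(w_t)^4\le c(\|p_t\|^2+\lambda_t^4)$ w.h.p. By (5) and (1), respectively,

$$\frac1{\theta T}\sum_{j\le2\theta T}\mathbb E\,\ell(w_{T-j})^4\le c\Big(\kappa^4+\frac Rs\Big),\qquad \frac1{\theta T}\sum_{j\le2\theta T}\mathbb E\|\nabla f(w_{T-j})\|^2\le c\Big(\eta+\frac Rs\Big).$$

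Apply Lemma 4.3 to superlevel sets of the Lipschitz functions $\ell$ and $\|\nabla f\|$, and use Markov's inequality. Each of the bounds

$$\ell(w_T)^4\le cs^{-2}(\eta^{4/3}+R),\qquad \|\nabla f(w_T)\|^2\le cs^{-2}(\eta+R)\tag{19}$$

then fails with probability at most $s/2$. Since $\nu\le K\ell$, the theorem follows. ∎

### B.5 Proof of Theorem 3.2

In this proof, $c$ denotes a power of $\Lambda$. For $C_1$ large, (19) applies, and $R\le2\eta^{-1/3}T^{-1/2}$. So, with probability at least $1-s/2$, there is a point $x$ such that

$$\|u_T-x\|\le r,\qquad\|\nabla f(x)\|\le r^2,\qquad A:=\nabla^2f(x)\succeq-rI .$$

Here $r=\Lambda^{C}T^{-1/10}\ge\kappa$ does not depend on $C_2$. Condition on such a past.

The remaining learning rates sum to between $\eta/(2q)$ and $\eta/q$. By increasing $C_2$, we can make $r\eta/q$ smaller than any prescribed power of $1/\Lambda$, and also ensure $N\le T^{2/5}$.

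By (2), the vector $d_t=u_t-x$ satisfies

$$d_{t+1}=(I-\eta_tA)d_t-\eta_t\zeta_t+O\big(c\eta_t(r^2+\|d_t\|^2)\big).\tag{20}$$

Products of the matrices $I-\eta_tA$ have norm at most $e^{r\eta/q}\le3$. By Azuma's inequality, the accumulated noise is w.h.p. at most $c(\sum\eta_t^2)^{1/2}\le c\sqrt{\eta/r}\le cr$ at all times. For $C_2$ large, induction then gives $\|d_t\|\le cr$ throughout the cooldown. Fix such a $C_2$.

For $T-1\le t<T+N$, define

$$\Pi_t=\prod_{k=t+1}^{T+N-1}(I-\eta_kA),\qquad s_t=\sum_{k=t+1}^{T+N-1}\eta_k .$$

Then $\|A\Pi_t\|\le c/(1+s_t)$. For an eigenvalue $a\ge0$, this follows from $ae^{-as_t}\le\min\{c,1/s_t\}$. For a negative eigenvalue, it follows from $rs_t\le1$.

Also $qs_t=\eta_{t+1}-\eta_{T+N}$ and $\eta_{T+N}\le q$, so $\eta_t\le2q(1+s_t)$. Hence $\eta_t\|A\Pi_t\|\le cq$.

Unroll (20), multiply by $A$, and apply Azuma's inequality again. W.h.p.,

$$\|Ad_{T+N}\|\le c\,rq/\eta+cq\sqrt N+cqNr^2\le cT^{-1/5}.$$

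Taylor expansion at $x$ now gives $\|\nabla f(w_{T+N})\|\le cT^{-1/5}$ and $\nu(w_{T+N})\le cT^{-1/10}$. Finally, choose $C_3$ large. ∎

### B.6 Proof of Remark 3.4

Write $F=f-f^*$. Take a smooth $\varphi$ with $0\le\varphi'\le1$ that is the identity up to $K+1$ and is constant beyond $K+2$. Replace $f$ by $\varphi(F)$, and replace $g$ by $\varphi'(F)g+(1-\varphi'(F))\xi$, where $\xi$ is an independent vector of random signs.

The new problem satisfies Assumptions 1–4 with constant $K^C$. The two runs agree until $F(w_t)>K+1$.

While $K\le F(u_t)\le K+\frac12$, the computation in B.1 shows that $F(u_t)$ has increments at most $c\eta_t$ and drift at most $-\eta_t/c$, apart from terms of total size $c\eta$. The exponential supermartingale inequality bounds the probability of any upward crossing by $2Te^{-1/(c\eta)}$, which is negligible. ∎

## Appendix C. Proof of Theorem 3.3

All constants in this appendix are absolute, and $T$ is large.

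### C.1 The Noise Floor

Take a bounded smooth $f$ equal to $w^2/2$ on $[-2,2]$, with noise $\pm1$ and $w_1=0$. The run stays in $[-1,1]$. If $\eta T\ge1$, then $w_T$ is a weighted sum of random signs with variance at least $\eta/C$. By Paley–Zygmund, $|f'(w_T)|^2\ge\eta/(2C)$ with probability at least $1/12$.

This proves (a) for $\eta\ge T^{-5/14}$, and (b) for $\eta\ge T^{-3/8}$.

### C.2 A Periodic Loss with Nonzero Mean Velocity

On the two-dimensional torus, let

$$\mathcal A=\partial_1^2+3\partial_2^2,\qquad \Phi=\sin2x_1+\cos x_1\cos x_2 .$$

Write $\langle\cdot\rangle$ for the uniform average. The generator $\mathcal A-\delta\nabla\Phi\cdot\nabla$ has an invariant density $\rho=1+\delta\rho_1+\delta^2\rho_2+O(\delta^3)$, where

$$\mathcal A\rho_1=-\operatorname{div}\nabla\Phi,\qquad \mathcal A\rho_2=-\operatorname{div}(\rho_1\nabla\Phi).$$

Thus $\rho_1=-\sin2x_1-\frac12\cos x_1\cos x_2$, and $\langle\rho_1\partial_1\Phi\rangle=0$. Since $\mathcal A\partial_1\Phi=-4\partial_1\Phi$, integration by parts gives

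$$\langle\rho_2\partial_1\Phi\rangle=-\tfrac14\langle\rho_1\nabla\Phi\cdot\nabla\partial_1\Phi\rangle=\tfrac18\big\langle\partial_1\rho_1\,\|\nabla\Phi\|^2\big\rangle=\tfrac1{32}.$$

The mean horizontal velocity is therefore $-\delta^3/32+O(\delta^4)$.

Fix a small $\delta<0$, and let $U_0=\delta\Phi$. By continuity, the potential $U_0+\epsilon x_1$ has mean velocity $V>0$ both for $\epsilon=0$ and for some fixed $\epsilon=\epsilon_0>0$. In the second case the motion is uphill. For each of these two potentials, the Fredholm alternative provides a smooth periodic function $\omega$ with

$$\big(\mathcal A-\nabla(U_0+\epsilon x_1)\cdot\nabla\big)(x_1+\omega)=V.\tag{21}$$

### C.3 A Clock Followed by a Slope

Let $\eta\le T^{-3/10}$, and set

$$\kappa=\max\{\eta,T^{-3/7}\}^{1/3},\qquad h=\eta\kappa,\qquad n=\kappa^4T\in[\kappa^{-3},\kappa^{-6}].$$

Take $f(w)=\kappa^3U(w/\kappa)$, and additive noise $z_t=(\pm\sqrt2,\pm\sqrt6)$ with independent signs. Then $X_t=w_t/\kappa$ obeys

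$$X_{t+1}=X_t-h\nabla U(X_t)-(\eta/\kappa)z_t .$$

Here $\eta/\kappa\le\sqrt h$, with equality when $\eta\ge T^{-3/7}$. Write $X_t^1$ for the first coordinate.

We use three designs, in which $a$ is the final slope and $c_1>0$ is small.

| Design | Range | Periodic part | Tilt $\epsilon$ | $a^2$ |
|---|---|---|---|---|
| (i) | $\eta\le T^{-3/7}$ | none ($V=1$, $\omega=0$) | $-1$ | $\sqrt n$ |
| (ii) | $\eta>T^{-3/7}$ | $U_0$ | $0$ | $\kappa^{-3}/\sqrt n$ |
| (iii) | $\eta>T^{-3/7}$ | $U_0$ | $\epsilon_0$ | $c_1\sqrt n$ |

In every design, $1\le a\le n^{1/4}\le\kappa^{-3/2}$.

Let $U=\psi(x_1)U_0+G(x_1)$, omitting the first term in design (i). The smooth cutoff $\psi$ equals $1$ for $x_1\le0$ and $0$ for $x_1\ge1$. The derivative $G'$ is monotone. It equals $\epsilon$ for $x_1\le0$, equals $-1$ on $[1,3]$, and equals $-a$ for $x_1\ge3+\sqrt a$. We can arrange $|G''|\le C\sqrt a$ and $|G'''|\le C$. The first three derivatives of $f$ are then bounded by $C$.

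**A progress function.** In design (i), let $\Psi=x_1$. In the other designs, let

$$\Psi=x_1+\psi(x_1)\omega+A\varphi(x_1),$$

where $\varphi$ is smooth and convex, equals $e^{\Gamma x_1}$ for $x_1\le1$, and is affine for $x_1\ge2$.

Write $\mathcal L=\mathcal A-\nabla U\cdot\nabla$. For a large constant $\Gamma$, we have $\mathcal L\varphi\ge0$ everywhere, and $\mathcal L\varphi\ge1$ for $x_1\ge0$. By (21), a large constant $A$ then gives $\mathcal L\Psi\ge V$ everywhere.

For $X^1_t\le3$, expand to fourth order and use the symmetry of the noise. For $X^1_t>3$, the function $\Psi$ is affine along the step. In all three designs,

$$\mathbb E_t\Psi(X_{t+1})\ge\Psi(X_t)+Vh-Ch^2 .$$

Likewise, $X_t^1+\omega(X_t)$ has drift $Vh+O(h^2)$ while $X_t^1\le0$. Note that $h^2T\le\sqrt n$.

**Timing.** Start at $X_1=(-VhT+2M\sqrt n,\,0)$, where $M$ is a large constant. The martingale parts of the two processes above, and the partial sums of the noise, have variance at most $Cn$. By Kolmogorov's inequality, with probability at least $1/2$, these partial sums stay below $M\sqrt n$ in norm and

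$$\Psi(X_t)\ge-Vh(T-t)+M\sqrt n\qquad\text{for all }t\le T,\tag{22}$$

$$X_t^1\le-Vh(T-t)+3M\sqrt n\qquad\text{up to the first time }X_t^1>0.\tag{23}$$

Since $\Psi\le C(1+\max\{x_1,0\})$, inequality (22) gives $X_T^1\ge2\sqrt n$ for large $M$. It also keeps the run to the right of $-VhT-M\sqrt n$.

By (23), at most $3M\sqrt n/(Vh)$ steps follow the first entry into $\{x_1>0\}$. The drift is at most $Cah$ per step. So $X^1_t\le C'a\sqrt n$ throughout, with $C'$ independent of $c_1$.

A cooldown of $T^{2/5}$ steps adds noise of size at most $\sqrt{2h}\,T^{2/5}\le\sqrt n$, and rightward drift at most $a\sqrt n$. With or without it, the final iterate lies where $G'=-a$. Its squared gradient norm is $\kappa^4a^2$.

**Checking the loss values.** Flatten $G$ to the left of $-VhT-M\sqrt n$ and to the right of $(C'+2)a\sqrt n$, keeping the derivative bounds. This does not change the run on the event above. The total drop of $G$ on the right is at most $Ca^2\sqrt n$.

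- In design (i), $f$ has oscillation at most $C\kappa^3n=C$. Here $\kappa^4a^2=T^{-5/14}$.
- In design (ii), $f$ has oscillation at most $C\kappa^3a^2\sqrt n=C$. Here $\kappa^4a^2=\eta^{-1/3}T^{-1/2}\ge T^{-2/5}$, and this is at least $T^{-3/8}$ when $\eta\le T^{-3/8}$.
- In design (iii), the run first climbs by at least $\epsilon_0Vn/2$. For small $c_1$, this exceeds the drop on the right, so $f(w_1)-f^*\le C\kappa^3\sqrt n\le C$. Here $\kappa^4a^2=c_1\eta^2\sqrt T\ge c_1T^{-5/14}$.

Together with C.1, this proves (a) and (b). It also proves (c) for $\eta\le T^{-3/10}$.

### C.4 A Trap without Critical Points

It remains to prove (c) for $T^{-3/10}<\eta\le c_0$. Use the same scaling, with $\kappa=\eta^{1/3}$ and $h=\kappa^4$. Start at $0$, and take the noise $(\pm\varepsilon,\pm\sqrt2)$, where $\varepsilon=c_2/\ln^2T$ and $c_2>0$ is small. Let

$$U=\varepsilon\big(\cos x_2+\tfrac14\varphi(x_1)\sin^2x_2\big)+G(x_1).$$

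Here $\varphi:\mathbb R\to[0,1]$ is smooth, equals $(1+x_1)^2/8$ on $[-1,1]$, and has zero derivative outside $[-2,2]$. The derivative $G'$ equals $-\varepsilon/32$ on $[-2,2]$, equals $-b$ outside $[-3,3]$, and interpolates smoothly between these values, where

$$b=\varepsilon T^{-1/5}\kappa^{-2}/32\le\varepsilon/32 .$$

We have $|\partial_2U|\ge\frac\varepsilon2|\sin x_2|$. Where $|\sin x_2|$ is below a small constant, $\partial_1U\le-b/2$. Hence $\|\nabla f\|\ge\varepsilon T^{-1/5}/C$ everywhere.

Nevertheless, the noise holds the run in place. Define

$$Y_t=X_t^1+\tfrac\varepsilon{32}\varphi'(X_t^1)\cos(2X_t^2),\qquad \alpha=h\varepsilon/32,$$

where $X_t^2$ is the second coordinate. While $|X_t^1|\le1/2$, the terms in $\cos(2X^2_t)$ cancel in the drift, and Taylor expansion gives

$$Y_{t+1}=(1-\alpha)Y_t+\xi_t+O\big(\alpha(\varepsilon+\sqrt h)\big),\qquad \mathbb E_t\xi_t=0,\quad|\xi_t|\le C\varepsilon\sqrt h .$$

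By Lemma A.1, w.h.p. $|Y_t|\le C(\sqrt\varepsilon\ln T+\sqrt h)\le1/4$ up to and including the first exit from $\{|x_1|\le1/2\}$. Since $|X_t^1-Y_t|\le\varepsilon$, no exit occurs by time $T$.

During the cooldown, the horizontal gradient of $f$ has size at most $T^{-1/5}$ wherever $|x_1|\ge3$. By Kolmogorov's inequality, with probability at least $1/2$, the first coordinate of $w_t$ stays within

$$C\big(1+NT^{-1/5}+\sqrt N\big)\le CT^{1/5}$$

of the origin. Flatten $G$ beyond this range. The resulting loss has oscillation at most $C$, and Assumption 3 holds with $K=C\ln^4T$. The final squared gradient norm is at least $c_0T^{-2/5}\ln^{-4}T$. ∎
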